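\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nb}{\mathbf{n}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\qt}{\tilde{q}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\weak}{\stackrel{\rm D}{\to}}
\newcommand{\Or}{{\rm O}}
\newcommand{\oor}{{\rm o}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof of asymptotic normality for estimators\\
of quadratic entropy-type functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic functionals of two densities, such as their squared $L_2$-distance, can be
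estimated by counting the $\ep$-close pairs in two independent samples.
K\"{a}llberg and Seleznjev (2012) proved that these estimators are asymptotically normal
for densities in $L_3$, by reduction to a limit theorem for triangular schemes of
$U$-statistics. We give a direct proof from first principles.
It consists of one inequality for the characteristic function and a variance calculation,
treats all rates of $\ep$ at once, and quotes no central limit theorem.
The proof also allows an arbitrary positive limiting ratio of the sample sizes.
\end{abstract}

\noindent \emph{AMS 2010 subject classification:} 60F05, 62G05, 62G20, 94A17

\section{Introduction}
Let $X$ and $Y$ be random vectors in $R^d$ with densities $p_X$ and $p_Y$, and put
$$
q_{k_1,k_2} := \int_{R^d} p_X(x)^{k_1}p_Y(x)^{k_2}\,dx, \qquad
q=q(\ab) := a_0q_{2,0}+a_1q_{1,1}+a_2q_{0,2},
$$
where $\ab=(a_0,a_1,a_2)$ is a fixed real vector.
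The choice $\ab=(1,-2,1)$ gives the divergence $\int(p_X-p_Y)^2$, and
$-\log q_{2,0}$ is the quadratic R\'{e}nyi entropy of $X$.
K\"{a}llberg and Seleznjev (2012) estimate $q$ by a weighted count of the pairs of
observations at distance less than $\ep$. Their main result, Theorem~2, states that this
estimator is asymptotically normal when $p_X,p_Y\in L_3(R^d)$, with no boundedness or
continuity assumption. The purpose of the present paper is to prove that theorem more simply.

The original proof groups the two samples into identically distributed blocks, which
requires a fixed rational ratio of the sample sizes. It then disposes of six remainder terms
and obtains normality from Theorem~2.1 of Jammalamadaka and Janson (1986), itself proved by
an analysis of moments of all orders. The later one-sample results of Ebner et al.\ (2020)
for $L_3$-densities also rely on Jammalamadaka and Janson (1986).
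Other approaches to $U$-statistics with varying kernels use the martingale central limit
theorem (Weber, 1983, Hall, 1984), where one must show that a random conditional variance
converges. Robins et al.\ (2016) instead condition on a partition of the sample space and
apply a moment inequality for $U$-statistics, in the case where the degenerate part dominates.

We use none of these devices. The summands of the estimator are indexed by pairs, and
disjoint pairs give independent summands. This alone yields an approximate differential
equation for the characteristic function (Lemma~\ref{lem}). To control the error, we need
only the moments that already occur in the variance and H\"{o}lder's bound for the
probability of a ball. Apart from elementary inequalities, the only results quoted in the
proof are L\'{e}vy's continuity theorem and the continuity of translation in $L_k$.

The ideas behind Lemma~\ref{lem} are classical. The differential equation is Tikhomirov's
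(1980) version of the method of Stein (1972); see R\"{o}llin (2017) and Eichelsbacher and
Redno{\ss} (2021) for its use in subgraph counting. Removing two successive neighborhoods
from a sum goes back at least to Barbour and Eagleson (1985) and Barbour et al.\ (1989), and
a conditional bound on the neighborhood of two summands appears in Janson et al.\ (2000,
Theorem~6.33). Lemma~\ref{lem} is a variant of these bounds. Our contribution is the
observation that this variant, which takes a few lines to prove, gives the two-sample theorem
directly under the $L_3$ condition (see Remark~1{\it (ii)}).

Throughout, $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ are independent copies of $X$ and
$Y$, and the two samples are independent. We write $\nb:=(n_1,n_2)$ and $n:=n_1+n_2$.
Limits are taken as $n_1,n_2\to\infty$ with $\ep=\ep(\nb)\to0$, and $\weak$ stands for
convergence in distribution. The volume of a Euclidean ball of radius $\ep$ is
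$b:=b_1(d)\ep^d$. With $I(\cdot)$ denoting an indicator, let
$$
\kappa(x,y):=b^{-1}I(|x-y|<\ep), \qquad
\tilde h(x):=\int_{R^d}\kappa(x,y)h(y)\,dy,
$$
so that $\tilde h(x)$ is the mean of $h$ over the $\ep$-ball around $x$.
The letter $C$ denotes constants that do not depend on $\nb$.

Section~\ref{sec:main} states the theorem. Section~\ref{sec:app} adds what is needed for
confidence intervals; it plays no part in the proof of the theorem.
All proofs are in Section~\ref{sec:proofs}.

\section{Asymptotic normality for the quadratic functional $q(\ab)$}\label{sec:main}
The estimator of $q$ is
$$
\Qt_\nb := a_0\binom{n_1}{2}^{-1}\sum_{i<j}\kappa(X_i,X_j)
+\frac{a_1}{n_1n_2}\sum_{i,j}\kappa(X_i,Y_j)
+a_2\binom{n_2}{2}^{-1}\sum_{i<j}\kappa(Y_i,Y_j).
$$
Let $\qt_\ep:=\Ex(\Qt_\nb)$. For $0<\rho<1$, the limiting variances are built from
\begin{align*}
\zeta &:= \frac{4}{\rho}\Var\Big(a_0p_X(X)+\frac{a_1}{2}p_Y(X)\Big)
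+\frac{4}{1-\rho}\Var\Big(a_2p_Y(Y)+\frac{a_1}{2}p_X(Y)\Big),\\
\eta &:= \frac{2}{b_1(d)}\bigg(\frac{a_0^2}{\rho^2}q_{2,0}
+\frac{a_1^2}{2\rho(1-\rho)}q_{1,1}+\frac{a_2^2}{(1-\rho)^2}q_{0,2}\bigg).
\end{align*}
We interpret $\eta/\infty$ as $0$ and $N(0,0)$ as the point mass at $0$.

\begin{theorem}\label{th:main}
Suppose that $p_X,p_Y\in L_3(R^d)$ and $n_1/n\to\rho$, $0<\rho<1$.
\begin{itemize}
\item[(i)] When $n\ep^d\to\beta\in(0,\infty]$,
$$
\sqrt n\,(\Qt_\nb-\qt_\ep)\weak N(0,\zeta+\eta/\beta).
$$
\item[(ii)] When $n\ep^d\to0$ and $n^2\ep^d\to\infty$,
$$
n\ep^{d/2}(\Qt_\nb-\qt_\ep)\weak N(0,\eta).
$$
\end{itemize}
\end{theorem}

\noindent
Below, $r$ denotes the normalizing factor: $r:=\sqrt n$ in case {\it (i)} and
$r:=n\ep^{d/2}$ in case {\it (ii)}.
\medskip

\noindent\textbf{Remark 1.} {\it (i)} Theorem~2 of K\"{a}llberg and Seleznjev (2012) is this
statement under the further assumptions that $n_1/n=\rho$ exactly, that $\eta>0$, and that
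$\zeta>0$ if $\beta=\infty$. The extension to $n_1/n\to\rho$ is asserted without proof in
their Remark~1.
\medskip

\noindent{\it (ii)} The error in a normal approximation involves products of three summands.
Their expectations lead to $\int p_X\pt_X^{\,3}$, which need not stay bounded for
$p_X\in L_3(R^d)$. Lemma~\ref{lem} therefore keeps two of the three factors, which leads only
to $\int p_X\pt_X^{\,2}$, and bounds the conditional mean of the third uniformly.
\medskip

\noindent{\it (iii)} If $\beta=\infty$ and $\zeta=0$, the limit in {\it (i)} is degenerate.
Finer normalizations in this case, such as the one in Proposition~5 of K\"{a}llberg and
Seleznjev (2012), lie outside their Theorem~2 and are not treated here.

\section{Applications}\label{sec:app}
\subsection{Estimation of the asymptotic variance}
The constants $\zeta$ and $\eta$ are polynomials in the $q_{k_1,k_2}$ with
$2\le k_1+k_2\le3$. For non-negative integers $\kb=(k_1,k_2)$ with $k:=k_1+k_2\ge2$,
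K\"{a}llberg et al.\ (2012) estimate $q_\kb$ as follows. Call $z=(z_1,\ldots,z_k)$ a
\emph{tuple} if it lists $k_1$ different members of the first sample and then $k_2$ different
members of the second. The estimator $\Qt_{\kb,\nb}$ is the average over all tuples of
$$
\psi(z):=\kappa(z_1,z_2)\kappa(z_1,z_3)\cdots\kappa(z_1,z_k).
$$
The next statement contains both parts of Theorem~1 of K\"{a}llberg and Seleznjev (2012),
since it combines the weaker of their two integrability conditions with the weaker of their
two rate conditions.

\begin{proposition}\label{pr:cons}
If $p_X,p_Y\in L_k(R^d)$, $n_1/n\to\rho\in(0,1)$, and $n\ep^{d(1-1/k)}\to\infty$, then
$\Ex|\Qt_{\kb,\nb}-q_\kb|\to0$.
\end{proposition}

Define $\zeta_\nb$ and $\eta_\nb$ by substituting $n_1/n$ for $\rho$ and $\Qt_{\kb,\nb}$ for
$q_\kb$, the latter computed with a radius $\ep_0\to0$ such that $n\ep_0^{2d/3}\to\infty$.
Put $\hat\sigma_\nb^2:=\zeta_\nb+\eta_\nb/(n\ep^d)$ in case {\it (i)} and
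$\hat\sigma_\nb^2:=\eta_\nb$ in case {\it (ii)}. By Proposition~\ref{pr:cons},
$\hat\sigma^2_\nb$ converges in probability to the limiting variance in Theorem~\ref{th:main}.

\subsection{Confidence intervals}
To center at $q$, assume that for some $0<\alpha\le1$ and $K>0$,
\begin{equation}\label{smooth}
\|p(\cdot+y)-p\|_2\le K|y|^\alpha, \qquad |y|<1,\quad p\in\{p_X,p_Y\}.
\end{equation}

\begin{proposition}\label{pr:ci}
In either case of Theorem~\ref{th:main}, suppose also that \eqref{smooth} holds and
$r\ep^{2\alpha}\to0$. Then $\qt_\ep$ may be replaced by $q$. If the limiting variance is
positive, then moreover $r(\Qt_\nb-q)/\hat\sigma_\nb\weak N(0,1)$.
\end{proposition}

\noindent
This covers the three choices of $\ep$ in Theorem~4 of K\"{a}llberg and Seleznjev (2012),
as the following table shows. Here $L$ is slowly varying, $c>0$, and $0<\gamma<1$.
$$
\begin{array}{llll}
\ep\sim & \text{condition} & r\sim & \text{order of } r\ep^{2\alpha}\\ \hline
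\rule{0pt}{2.8ex}
L(n)n^{-1/d} & \alpha>d/4,\ n\ep^d\to\beta>0 & \sqrt n & L(n)^{2\alpha}n^{1/2-2\alpha/d}\\
cn^{-2/((1+\gamma)d)} & \alpha>\gamma d/4 & c^{d/2}n^{\gamma/(1+\gamma)}
 & n^{(\gamma-4\alpha/d)/(1+\gamma)}\\
(L(n)/n)^{2/d} & L(n)\to\infty & L(n) & L(n)^{1+4\alpha/d}n^{-4\alpha/d}
\end{array}
$$

\section{Proofs}\label{sec:proofs}
In the lemma, $e,f,g$ range over the two-element subsets of $\{1,\ldots,n\}$.
We write $e\sim f$ if $e\cap f\ne\emptyset$, which includes $e=f$, and $\sum_{e\sim f}$ runs
over ordered couples $(e,f)$.

\begin{lemma}\label{lem}
Let $Z_1,\ldots,Z_n$ be independent. For each $e=\{i,j\}$, let $\xi_e=\xi_{ij}=\xi_{ji}$ be a
real function of $Z_i$ and $Z_j$ with mean zero. Suppose that $|\xi_{ij}|\le A$ and
$\Ex(|\xi_{ij}|\mid Z_i)\le B$ for all $i\ne j$, where $A$ and $B$ are constants. Put
$$
S:=\sum_e\xi_e,\qquad s^2:=\Var(S)=\sum_{e\sim f}\Ex(\xi_e\xi_f),\qquad
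V:=\sum_{e\sim f}\Ex|\xi_e\xi_f|.
$$
Then $\varphi(t):=\Ex\exp(\ii tS)$ satisfies
$$
|\varphi(t)-\exp(-s^2t^2/2)|\le2|t|^3V(A+nB),\qquad t\in R.
$$
\end{lemma}

\noindent{\it Proof.}
Let $T_e:=\sum_{f:f\sim e}\xi_f$. Since $\xi_e$ is centered and independent of $S-T_e$,
\begin{align}
\varphi'(t)&=\ii\sum_e\Ex\Big(\xi_e\big[\exp(\ii tS)-\exp(\ii t(S-T_e))\big]\Big)\notag\\
&=-t\sum_{e\sim f}\int_0^1\Ex\big(\xi_e\xi_f\exp(\ii t(S-uT_e))\big)\,du.\label{der}
\end{align}
Fix $e\sim f$ and $u\in[0,1]$, and set
$$
J:=e\cup f,\qquad S_0:=\sum_{g\cap J=\emptyset}\xi_g,\qquad
D:=\sum_{g\cap J\ne\emptyset}|\xi_g|.
$$
As $|J|\le3$, at most three pairs $g$ lie inside $J$, and at most $3n$ have exactly one
element in $J$. Hence
$$
\Ex(D\mid Z_j,\,j\in J)\le\Delta:=3(A+nB).
$$
Both $S-uT_e$ and $S$ differ from $S_0$ by at most $D$. The product $\xi_e\xi_f$ is a
function of $(Z_j)_{j\in J}$ and is independent of $S_0$. Therefore
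\begin{align*}
\big|\Ex\big(\xi_e\xi_f\exp(\ii t(S-uT_e))\big)-\Ex(\xi_e\xi_f)\,\Ex\exp(\ii tS_0)\big|
&\le|t|\Delta\,\Ex|\xi_e\xi_f|,\\
|\Ex\exp(\ii tS_0)-\varphi(t)|&\le|t|\Delta.
\end{align*}
Inserting these two bounds in \eqref{der} gives
$|\varphi'(t)+s^2t\varphi(t)|\le2t^2\Delta V$. Consequently,
$$
|\varphi(t)-\exp(-s^2t^2/2)|
=\Big|\int_0^t\exp\big(s^2(x^2-t^2)/2\big)\big(\varphi'(x)+s^2x\varphi(x)\big)\,dx\Big|
\le\tfrac23|t|^3\Delta V,
$$
as claimed. \hfill$\Box$
\bigskip

\noindent{\it Proof of Theorem \ref{th:main}.}
For $h\in L_k(R^d)$, $1\le k<\infty$, Minkowski's inequality and the continuity of translation
give $\|\tilde h-h\|_k\le\sup_{|y|<\ep}\|h(\cdot+y)-h\|_k\to0$. Hence, by H\"{o}lder's
inequality,
\begin{equation}\label{avg}
\int h_1\tilde h_2\cdots\tilde h_k\to\int h_1h_2\cdots h_k,
\qquad h_1,\ldots,h_k\in L_k(R^d).
\end{equation}
This applies to the densities with $k=3$, and also with $k=2$ because $p^2\le p+p^3$.

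List the observations as $(Z_1,\ldots,Z_n):=(X_1,\ldots,X_{n_1},Y_1,\ldots,Y_{n_2})$.
Let $p_i$ be the density of $Z_i$, $\kappa_{ij}:=\kappa(Z_i,Z_j)$, and
$m_{ij}:=\Ex(\kappa_{ij})$. Then $\Qt_\nb=\sum_{i<j}c_{ij}\kappa_{ij}$, where
$c_{ij}=c_{ji}$ is one of the three coefficients in the definition of $\Qt_\nb$, so that
$|c_{ij}|\le Cn^{-2}$. By the definition of $\kappa$ and H\"{o}lder's inequality,
\begin{equation}\label{sup}
0\le\kappa_{ij}\le b^{-1},\qquad
\Ex(\kappa_{ij}\mid Z_i)=\pt_j(Z_i)\le b^{-1/3}\|p_j\|_3 .
\end{equation}
For distinct $i,j,l$, conditioning on $Z_i$ and using \eqref{avg} gives
\begin{equation}\label{mom}
b\,\Ex(\kappa_{ij}^2)=m_{ij}=\int p_i\pt_j\to\int p_ip_j,\qquad
\Ex(\kappa_{ij}\kappa_{il})=\int p_i\pt_j\pt_l\to\int p_ip_jp_l.
\end{equation}
Only two densities occur, so these limits are uniform in the indices.
\medskip

\noindent\emph{Normal approximation.}
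Apply Lemma~\ref{lem} to $\xi_{ij}:=rc_{ij}(\kappa_{ij}-m_{ij})$, for which
$S=r(\Qt_\nb-\qt_\ep)$. In both cases of the theorem, $n^2\ep^d\to\infty$ and
$r^2\le C\min(n,n^2\ep^d)$. By \eqref{sup}, we can choose $A$ and $B$ with
$$
A\le\frac{Cr}{n^2\ep^d}\le\frac{C}{n\ep^{d/2}},\qquad
nB\le\frac{Cr}{n\ep^{d/3}}\le C\ep^{d/6}.
$$
The sum $V$ has at most $n^2$ terms with $e=f$ and at most $n^3$ other terms.
Since $|\kappa_{ij}-m_{ij}|\le\kappa_{ij}+m_{ij}$, \eqref{mom} shows that
$V\le Cr^2n^{-4}(n^2\ep^{-d}+n^3)\le C$. Thus, for every $t$,
\begin{equation}\label{cf}
|\Ex\exp(\ii tS)-\exp(-s^2t^2/2)|
\le C|t|^3\Big(\frac{1}{n\ep^{d/2}}+\ep^{d/6}\Big)\to0 .
\end{equation}

\noindent\emph{Variance.}
It remains to find the limit of $s^2=r^2\Var(\Qt_\nb)$. We have
$$
\Var(\Qt_\nb)=\sum_{i<j}c_{ij}^2\Big(\frac{m_{ij}}{b}-m_{ij}^2\Big)
+\sum_{i,j,l\ \mathrm{distinct}}c_{ij}c_{il}\,\Cov\big(\pt_j(Z_i),\pt_l(Z_i)\big).
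$$
By \eqref{mom}, the first sum equals
$$
\frac1b\bigg(\frac{2a_0^2q_{2,0}}{n_1(n_1-1)}+\frac{a_1^2q_{1,1}}{n_1n_2}
+\frac{2a_2^2q_{0,2}}{n_2(n_2-1)}+\oor(n^{-2})\bigg)=\frac{\eta+\oor(1)}{n^2\ep^d}.
$$
Including the terms with $j=l\ne i$ changes the second sum by $\Or(n^{-2})$ and turns it into
\begin{align*}
\sum_i\Var\Big(\sum_{j\ne i}c_{ij}\pt_j(Z_i)\Big)
&=\frac{4}{n_1}\Var\Big(a_0\pt_X(X)+\frac{a_1}{2}\pt_Y(X)\Big)\\
&\quad+\frac{4}{n_2}\Var\Big(a_2\pt_Y(Y)+\frac{a_1}{2}\pt_X(Y)\Big),
\end{align*}
which is $(\zeta+\oor(1))/n$ by \eqref{avg}. Hence $s^2\to\zeta+\eta/\beta$ in case {\it (i)}
and $s^2\to\eta$ in case {\it (ii)}. The theorem now follows from \eqref{cf} and L\'{e}vy's
continuity theorem. \hfill$\Box$
\bigskip

\noindent{\it Proof of Proposition \ref{pr:cons}.}
Fix $M>0$ and let $G:=\{x:p_X(x)+p_Y(x)\le M\}$. Let $Q^M$ be the average over all tuples of
$\psi^M(z):=\psi(z)I(z_1,\ldots,z_k\in G)$. Then $0\le Q^M\le\Qt_{\kb,\nb}$.
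Applying \eqref{avg} to the densities and to their restrictions to $G$, we get
$$
\Ex(\Qt_{\kb,\nb})\to q_\kb,\qquad \Ex(Q^M)\to q^M:=\int_Gp_X^{k_1}p_Y^{k_2}.
$$
Disjoint tuples give independent terms. The couples of tuples $z,z'$ that share exactly
$l\ge1$ observations form a fraction $\Or(n^{-l})$ of all couples. For such a couple, the
closeness conditions in $\psi(z)\psi(z')$ define a connected graph on $2k-l$ observations.
Keep only the conditions of a spanning tree and integrate out its leaves one at a time.
Each leaf is confined to $G$ and to an $\ep$-ball, so it contributes at most $Mb$. Thus
$\Ex(\psi^M(z)\psi^M(z'))\le b^{-2(k-1)}(Mb)^{2k-l-1}$ and, for $\ep\le1$,
$$
\Var(Q^M)\le C\sum_{l=1}^kn^{-l}\ep^{-d(l-1)}
\le C\sum_{l=1}^k\big(n\ep^{d(1-1/k)}\big)^{-l}\to0,
$$
with $C$ depending on $M$. By the triangle inequality,
$\limsup\Ex|\Qt_{\kb,\nb}-q_\kb|\le2(q_\kb-q^M)$, and the right side tends to $0$ as
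$M\to\infty$. \hfill$\Box$
\bigskip

\noindent{\it Proof of Proposition \ref{pr:ci}.}
We bound the bias as in Theorem~3 of K\"{a}llberg and Seleznjev (2012).
Let $U$ be uniform on the unit ball and $h_1,h_2\in\{p_X,p_Y\}$. Expanding the product below
and using the symmetry of $U$, we see that
$$
\int h_1h_2-\int h_1\tilde h_2
=\frac12\,\Ex\int\big(h_1(x+\ep U)-h_1(x)\big)\big(h_2(x+\ep U)-h_2(x)\big)\,dx .
$$
For $\ep<1$, the Cauchy--Schwarz inequality and \eqref{smooth} bound the modulus of the right
side by $K^2\ep^{2\alpha}/2$. Hence $r|\qt_\ep-q|\le Cr\ep^{2\alpha}\to0$. Both claims follow
from Theorem~\ref{th:main}, the consistency of $\hat\sigma_\nb^2$, and Slutsky's theorem.
\hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}

\item Barbour, A.D., Eagleson, G.K., 1985, Multiple comparisons and sums of dissociated
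random variables, Adv.\ in Appl.\ Probab.\ 17, 147--162.

\item Barbour, A.D., Karo\'{n}ski, M., Ruci\'{n}ski, A., 1989, A central limit theorem for
decomposable random variables with applications to random graphs,
J.\ Combin.\ Theory Ser.\ B 47, 125--145.

\item Ebner, B., Nestmann, F., Schulte, M., 2020, Testing multivariate uniformity based on
random geometric graphs, arXiv:1812.08638.

\item Eichelsbacher, P., Redno{\ss}, B., 2021, Kolmogorov bounds for decomposable random
variables and subgraph counting by the Stein--Tikhomirov method, arXiv:2107.03775.

\item Hall, P., 1984, Central limit theorem for integrated square error of multivariate
nonparametric density estimators, J.\ Multivariate Anal.\ 14, 1--16.

\item Jammalamadaka, S.R., Janson, S., 1986, Limit theorems for a triangular scheme of
$U$-statistics with applications to inter-point distances, Ann.\ Probab.\ 14, 1347--1358.

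\item Janson, S., {\L}uczak, T., Ruci\'{n}ski, A., 2000, Random Graphs, Wiley, New York.

\item K\"{a}llberg, D., Leonenko, N., Seleznjev, O., 2012, Statistical inference for
R\'{e}nyi entropy functionals, Lecture Notes in Comput.\ Sci.\ 7260, 36--51.

\item K\"{a}llberg, D., Seleznjev, O., 2012, Estimation of entropy-type integral functionals,
arXiv:1209.2544.

\item Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2016, Asymptotic
normality of quadratic estimators, Stochastic Process.\ Appl.\ 126, 3733--3759;
arXiv:1512.02280.

\item R\"{o}llin, A., 2017, Kolmogorov bounds for the normal approximation of the number of
triangles in the Erd\H{o}s--R\'{e}nyi random graph, arXiv:1704.00410.

\item Stein, C., 1972, A bound for the error in the normal approximation to the distribution
of a sum of dependent random variables, Proc.\ Sixth Berkeley Symp.\ Math.\ Statist.\
Probab.\ 2, 583--602.

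\item Tikhomirov, A.N., 1980, On the convergence rate in the central limit theorem for weakly
dependent random variables, Theory Probab.\ Appl.\ 25, 790--809.

\item Weber, N.C., 1983, Central limit theorems for a class of symmetric statistics,
Math.\ Proc.\ Cambridge Philos.\ Soc.\ 94, 307--313.

\end{list}}

\end{document}
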